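# A short proof of the characterization of linear separability classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let X and Y be finite sets whose union affinely spans ℝᵈ. The points that every separating hyperplane places strictly on the side of X form the linear separability class of X. This class is known to be the intersection of certain closed half-spaces, each bounded by a hyperplane through d affinely independent data points. We give a self-contained proof whose main part is one extremal choice and one subtraction. No general position is assumed, and the recursive test for linear separability follows as a corollary.

## 1. Introduction

A perceptron trained on two linearly separable sets X and Y may end up with any of infinitely many separating hyperplanes. Some new points receive the same label from all of them, and these points form the two *linear separability classes*. For finite data that affinely span ℝᵈ, the main theorem of [1] (Theorem 3.2 there) describes the classes by finitely many hyperplanes spanned by data points.

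We give a short proof of that theorem. To exclude a point p from the class of X, we consider the affine functions that weakly separate the data and are negative at p. We take one with the most zeros among the data. Those zeros, together with p, must affinely span the space, which is what the theorem requires.

Section 2 fixes the notation. Section 3 reviews earlier arguments, then gives the proof and an example. Section 4 explains what has been simplified.

## 2. Preliminaries

Throughout, d ≥ 1, the sets X, Y ⊂ ℝᵈ are finite, as in [1], and S = X ∪ Y. We write dimaf(E) for the dimension of the affine hull of E. Thus dimaf(E) < d exactly when some nonzero affine function vanishes on E.

An affine function f(x) = wᵀx + t is

- a *separator* of X, Y if f > 0 on X and f < 0 on Y;
- a *weak separator* of X, Y if f ≥ 0 on X and f ≤ 0 on Y.

We write X ∥ Y if a separator exists. Since S is finite, a sufficiently small perturbation of a separator is again a separator. The *separating hyperplanes* are the zero sets of the nonconstant separators, and the linear separability classes are

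$$C_Y(X)=\{p : f(p)>0 \text{ for every separator } f\},$$

$$C_X(Y)=\{p : f(p)<0 \text{ for every separator } f\}.$$

A constant separator can occur only if X or Y is empty. Allowing it changes none of these notions, since it can be perturbed to a nonconstant separator with the same value at any prescribed point. An intersection of no sets is ℝᵈ.

## 3. Methods for Characterizing Linear Separability

The earlier arguments that bear on the theorem are of three kinds.

*Rotation.* In [1], a separating hyperplane is turned through successive angles until it rests on enough data points. This gives a recursive test for separability, and the construction is then used again to describe the classes. Grohe, Rattan and Woeginger [3] move a hyperplane onto points in general position by linear perturbations.

*Decomposition.* When S affinely spans ℝᵈ, the weak separators form a pointed polyhedral cone. The theorem can therefore be deduced from Minkowski's theorem that such a cone is generated by its extreme rays, together with the rank criterion for those rays. Short inductive proofs of cone decomposition are given by Kaibel [4] and, following Rockafellar [5], by Müller and Regensburger [6].

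*Linear programming.* The theorem can also be deduced from the fundamental theorem of linear inequalities, which is proved in [7, Theorem 7.1] by pivoting with an anti-cycling rule.

We use none of these results, but we do borrow a classical device: subtracting a multiple of one vector from another to create a zero without reversing a sign. It appears in the usual proof of Carathéodory's theorem, in [6, Lemma 2], and in the proof that a nonempty polyhedron containing no line has a vertex [8, Theorem 2.6]. The last is closest to our argument, which in that language finds a vertex among the weak separators having a fixed value at p.

### 3.1. The class of linear separability

We first recall why the classes determine the points through which a separating hyperplane passes. The proof of the main theorem does not depend on this property.

**Property 3.1** ([1, Property 3.1]). *Let X, Y be finite and nonempty, with X ∥ Y. A point lies on no separating hyperplane if and only if it belongs to $C_Y(X)\cup C_X(Y)$. The two classes are disjoint, closed, convex and unbounded.*

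**Proof.** If f and g are separators with f(p) < 0 < g(p), then g(p)f − f(p)g is a separator vanishing at p. So no separator vanishes at p exactly when all are positive there or all are negative there. These two cases exclude each other because a separator exists.

A separator that vanishes at p can be made negative at p by subtracting a small constant. Hence $C_Y(X)$ is the intersection of the half-spaces {f ≥ 0} over all separators f, and it is closed and convex. For x ∈ X and y ∈ Y, it contains the ray {x + r(x − y) : r ≥ 0}. The other class is symmetric. □

**Notations.** For a set Z of d affinely independent points, $P_Z$ is the hyperplane through Z. As in [1], h(X,Y) is the family of such sets Z ⊂ S for which

- (a) $P_Z$ strictly separates $X\setminus P_Z$ from $Y\setminus P_Z$;
- (b) $(X\cap P_Z)\parallel(Y\cap P_Z)$.

Condition (a) says exactly that $P_Z$ is the zero set of a weak separator $f_Z$. If dimaf(S) = d, some point of S lies off $P_Z$, so $f_Z$ is unique up to a positive factor. The closed half-space on the side of X is

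$$H_{P_Z}(X)=\{p : f_Z(p)\ge 0\}.$$

When $X\subset P_Z$, this is the side opposite to $Y\setminus P_Z$.

**Theorem 3.1** ([1, Theorem 3.2]). *Let X, Y ⊂ ℝᵈ be finite, with dimaf(X ∪ Y) = d. Then*

$$C_Y(X)=\bigcap_{Z\in h(X,Y)}H_{P_Z}(X).$$

**Proof.** We show that $p\notin C_Y(X)$ if and only if $f_Z(p)<0$ for some Z ∈ h(X,Y).

1) Suppose that $f_Z(p)<0$. By (b), the sets $X\cap P_Z$, $Y\cap P_Z$ have a separator g. For small ε > 0, the function $f_Z+\varepsilon g$ has the sign of g on $S\cap P_Z$, and the sign of $f_Z$ at p and on $S\setminus P_Z$. It is thus a separator of X, Y that is negative at p, so $p\notin C_Y(X)$.

2) Suppose that $p\notin C_Y(X)$. Some separator is ≤ 0 at p, and subtracting a small constant gives one that is negative at p. Among all *weak* separators that are negative at p, choose f so that

$$W=\{s\in S : f(s)=0\}$$

has as many elements as possible.

We claim that dimaf(W ∪ {p}) = d. If not, some nonzero affine function g vanishes on W ∪ {p}. It does not vanish on all of S, since dimaf(S) = d. Among the ratios f(s)/g(s) with s ∈ S and g(s) ≠ 0, let λ = f(s₀)/g(s₀) have the least absolute value. Then

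$$|\lambda g(s)|\le |f(s)|\qquad\text{for all } s\in S,$$

so f − λg is a weak separator. It agrees with f on W ∪ {p} and also vanishes at s₀ ∉ W. This contradicts the choice of f and proves the claim.

Hence W contains a set Z of d affinely independent points. The zero set of f is $P_Z$, which gives (a), and (b) holds because X ∥ Y. So Z ∈ h(X,Y), and we may take $f_Z=f$, which is negative at p. □

Theorem 3.1 does not assume that X ∥ Y, so it also yields the test for separability.

**Corollary 3.1** ([1, Theorem 3.1]). *Let X, Y ⊂ ℝᵈ be finite, with dimaf(S) = d. Then X ∥ Y if and only if there is a hyperplane P such that dimaf(S ∩ P) = d − 1, P strictly separates X ∖ P from Y ∖ P, and (X ∩ P) ∥ (Y ∩ P).*

**Proof.** Such a P exists exactly when h(X,Y) ≠ ∅. By Theorem 3.1, this means that $C_Y(X)\ne\mathbb R^d$, which holds exactly when a separating hyperplane exists. □

The statement in [1] also lists an alternative with S ⊂ P, which cannot occur when dimaf(S) = d.

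**Remark.** Finiteness cannot be dropped from Theorem 3.1. Let X and Y be the closed unit discs centred at (2,0) and (−2,0). The lines $P_Z$ with Z ∈ h(X,Y) are the two inner common tangents, and both pass through the origin. The origin thus belongs to the intersection of the half-spaces. It does not belong to $C_Y(X)$, since the vertical axis separates the discs.

### 3.2. Example

In the plane with coordinates (u,v), let X = {(−1,1), (1,1)}, Y = {(0,0)} and p = (3,2). The separator 6v − 4u − 1 is negative at p. Applying the subtraction of part 2) twice gives the following table.

| f | values at (−1,1), (1,1), (0,0) | f(p) | g | λ |
|---|---|---|---|---|
| 6v − 4u − 1 | 9, 1, −1 | −1 | v − 2 | 1/2 |
| (11/2)v − 4u | 19/2, 3/2, 0 | −1 | 3v − 2u | 3/2 |
| v − u | 2, 0, 0 | −1 | | |

Each subtraction gains a zero and leaves f(p) unchanged. The last row shows that Z = {(1,1), (0,0)} excludes p from the class of X.

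Here all three pairs of data points belong to h(X,Y), with functions v − u, v + u and v − 1. Theorem 3.1, applied to each class, gives

$$C_Y(X)=\{v\ge\max(1,|u|)\},\qquad C_X(Y)=\{v\le -|u|\}.$$

By Property 3.1, a separating line passes through (u,v) exactly when −|u| < v < max(1,|u|).

## 4. Discussion and Concluding Remarks

The theorem comes from [1], and the subtraction step is classical. The simplification lies in requiring from the start that the correction g vanish at p. The inequality f(p) < 0 is then preserved whatever the sign of λ, so a single ratio of least absolute value handles both classes without a case distinction.

Compared with [1], this removes the orthogonal bases, the trigonometric functions, the induction on dimension and the separate final rotation. The closedness of the class and the accompanying limit argument are also no longer needed. The separability test, whose proof was a prerequisite in [1], becomes an immediate consequence.

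Compared with the polyhedral routes, the proof does not decompose a separator into extreme rays, identify those rays by their rank, or show that a pivoting rule terminates. It finds only the one function needed for p, and the maximality of W gives the d independent points directly.

## References

[1] The source paper, presenting the *class of linear separability method*: Property 3.1 and Theorems 3.1 and 3.2. The copy used shows no title or authors. We attribute the method to M. Tajine and D. Elizondo from memory; see [2].

[2] M. Tajine and D. Elizondo, New methods for testing linear separability, *Neurocomputing* 47 (2002). Cited for attribution only; our comparisons are with [1].

[3] M. Grohe, G. Rattan and G. J. Woeginger, Graph similarity and approximate isomorphism, arXiv:1802.08509.

[4] V. Kaibel, Another proof of the fact that polyhedral cones are finitely generated, arXiv:0912.2927.

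[5] R. T. Rockafellar, The elementary vectors of a subspace of Rᴺ, in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969.

[6] S. Müller and G. Regensburger, Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis, arXiv:1512.00267.

[7] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[8] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization*, Athena Scientific, 1997.
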